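# Optimal singular harvesting of stochastic reaction-diffusion equations: existence, spatial regularity, and the coupled reflected backward SPDE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider singular harvesting of a population whose density solves a reaction-diffusion equation with noise $Y\beta\cdot dB$, in a bounded smooth domain of any dimension. The main hypothesis is that the net price of the catch is $C^2$, bounded above, strictly increasing in the density and negative at low density. Pulses are priced as limits of fast harvesting. No concavity is assumed. For the linear model of Øksendal, Sulem and Zhang we prove that an optimal control exists in the Brownian filtration. For nonlinear growth, such as the logistic law, one exists on a suitably chosen probability space. In both settings every optimal catch, a priori only a measure, has a density in space and solves the coupled system of SPDE and reflected backward SPDE given by the maximum principle. An example shows that the catch can concentrate at a point when the price does not depend on the density.

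**Keywords:** Singular control of SPDEs, optimal harvesting, existence of optimal controls, reflected backward SPDEs, two membranes problem.

**MSC(2020):** Primary 93E20. Secondary 60H15, 49N60, 35R60.

## 1 Introduction

Our starting point is the harvesting problem of Øksendal, Sulem and Zhang [ØSZ]. The density $Y(t,x)$ of fish in a lake $D\subset\mathbb R^d$ evolves by

$$dY=[\tfrac12\Delta Y+\alpha Y]dt+Y\beta\cdot dB-\lambda_0Y\xi(dt,x),\qquad Y(0-)=y_0,\quad Y|_{\partial D}=0. \tag{1.1}$$

Here $B$ is a finite-dimensional Brownian motion, $\beta$ is a constant vector, and the cumulative effort $\xi(t,x)$ is adapted and nondecreasing in $t$. Given a price $h_0(t,x)$ and a cost of effort $c(t,x)$, one maximises

$$E\Big[\int_D\int_0^T(h_0Y-c)\,\xi(dt,x)\,dx+\int_Dh_0(T,x)Y(T,x)\,dx\Big]. \tag{1.2}$$

The maximum principle of [ØSZ] couples (1.1) with a reflected backward SPDE. It leaves open whether an optimal control exists and whether the coupled system has a solution. There are three difficulties.

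- The payoff controls the effort only in $L^1$. A limit of controls might therefore concentrate on a surface and not have the form $\xi(dt,x)dx$.
- The Hamiltonian is not concave, so one cannot simply take weak limits on the given probability space.
- The barrier in the backward equation depends on $Y$, and the reflecting process drives $Y$. Theorems for a prescribed barrier do not apply.

The purpose of this paper is to answer both questions when $h_0$ and $c$ are positive and $C^2$ (Corollary 2.4). We also treat nonlinear growth and revenue, where we prove existence on a suitably chosen probability space. The structural hypothesis is that the net price per unit of catch, which in (1.2) is $(h_0-c/Y)/\lambda_0$, increases strictly with $Y$.

One modelling convention differs from [ØSZ]. There a jump of $\xi$ acts on the density before the jump, which makes a pulse strictly cheaper than a fast continuous harvest with the same catch. We use the limit of fast harvesting, as in [Z], so that a jump multiplies $Y$ by $e^{-\lambda_0\Delta\xi}$. The conventions agree for continuous $\xi$. We do not treat the former convention. Nor do we claim uniqueness, or that every solution of the coupled system is optimal.

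The proof has two main ingredients. The first is an exchange lemma for the linear model. Two policies can be recombined, with arbitrarily small loss of total payoff, so that one of the new populations almost dominates both old ones. This produces a maximising sequence that converges strongly.

The second is an $H^2$ estimate. The net price solves a forward equation, the adjoint process solves a backward equation, and the control enters both through the same term, which acts only where they touch. We compare the two equations with their spatial translates. High powers of the increments overcome a critical quadratic gradient term.

Several authors have studied singular control in infinite dimensions. Further maximum principles are proved in [AHØ] and, for a scalar singular control, in [HLT]. The papers [FFRR1, FFRR2] treat convex problems with linear dynamics and additive control. The second of these points out that the state equation and Itô's formula in [ØSZ, AHØ] need justification. For the optimal harvests considered here, Theorem 2.3 supplies it. For deterministic fisheries, optimal *measures* are constructed in [BS, BCS, CG, CGS]. For one-dimensional diffusions, a price that decreases with the stock can rule out an optimal control [SZ].

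We borrow several ideas. Extremal optimisers are familiar from lattice programming [T]. Our pair of equations is a forward-backward stochastic relative of the two membranes problem [CDS]. The quadratic case of Lemma 5.1 is a version of the Lasry–Lions monotonicity computation [LL], and translations are used for density constraints in [CMS].

The paper is organized as follows. Section 2 states the results, and Section 3 proves existence. Section 4 gives an approximate maximum principle, from which Section 5 derives the regularity estimate. In Section 6 we pass to the coupled system. Section 7 contains the example.

## 2 Singular harvesting of SPDEs

Let $D$ be bounded, connected and smooth, and put $Q=(0,T)\times D$. Let $P_t$ be the Dirichlet semigroup of $\frac12\Delta$, with principal eigenfunction $\phi>0$. The initial density $y_0$ is bounded, measurable and positive.

A *basis* is a filtered probability space satisfying the usual conditions, with an $\mathcal F_t$-Brownian motion $B$. It has the *representation property* if every martingale is a constant plus a stochastic integral with respect to $B$. The augmented filtration of $B$ has this property.

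A *rate* is a bounded progressively measurable field $v\ge0$. Its state $Y^v$ and its payoff are given by

$$dY=[\tfrac12\Delta Y+b(t,x,Y)-vY]dt+Y\beta\cdot dB,\qquad Y(0)=y_0,\quad Y|_{\partial D}=0,$$

$$J(v)=E\Big[\int_QH(t,x,Y)\,v+\int_DG(x,Y(T))\Big].$$

We put $V=\sup_vJ(v)$ and usually omit the arguments $(t,x)$. We assume the following, with constants $c_0,C>0$.

- **(A1)** $b$ is measurable and $C^1$ in $y\ge0$, with $b(t,x,0)=0$ and $-C(1+y)^C\le b_y\le C$.
- **(A2)** $H\in C^2([0,T]\times\bar D\times[0,\infty))$, with derivatives of polynomial growth. Moreover $c_0\phi\le H_y\le C$ and $H(t,x,0)<0$.
- **(A3)** The *net price* $\pi=H/y$ satisfies $\pi_y>0$ for $y>0$.
- **(A4)** $G$ is measurable and $C^1$ in $y$, with $G(x,0)=0$ and $\max\{c_0\phi,\pi(T,x,y)\}\le G_y\le C$.

We set $\pi=-\infty$ at $y=0$, and fix $y_*>0$ such that $H$ is bounded above by a negative constant for $y\le y_*$.

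Let $M_t=\exp(\beta\cdot B_t-\frac12|\beta|^2t)$. Throughout we write $Y=Mu$ and $\tilde b(u)=b(Mu)/M$.

**Definition 2.1** A *harvest* is a progressively measurable field $Y=Mu$ such that almost surely $u\ge0$, $u\in L^\infty(Q)\cap L^2(0,T;H^1_0(D))$, and

$$\partial_tu=\tfrac12\Delta u+\tilde b(u)-M^{-1}\mu,\qquad u(0-)=y_0, \tag{2.1}$$

in distributions. Here $\mu$ is a nonnegative Radon measure on $[0,T)\times D$, called the *catch*. The harvest is

- *optimal* if $u^{v_j}\to u$ in $L^2(\Omega\times Q)$ for some rates $v_j$ with $J(v_j)\to V$;
- *classical* if almost surely $u\in L^2_{loc}((0,T);H^2_{loc}(D))$.

By Duhamel's formula $u$ has a càdlàg version in $L^2(D)$. We set $Y(T)=Y(T-)$.

For a classical harvest, (2.1) shows that $\mu((s,t]\times\cdot)$ is absolutely continuous for $0<s<t<T$. So is $\mu(\{0\}\times\cdot)=(y_0-Y(0))dx$. Hence $\mu=\mu(dt,x)dx$, and for almost every $x$ the equation

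$$dY=[\tfrac12\Delta Y+b(Y)]dt+Y\beta\cdot dB-\mu(dt,x) \tag{2.2}$$

holds between real semimartingales on compact subintervals of $(0,T)$. Writing $\mu^c$ for the continuous part, we define

$$\int f(Y)\diamond\mu(dt,x)=\int f(Y)\,\mu^c(dt,x)+\sum_t\int_{Y(t,x)}^{Y(t-,x)}f(y)\,dy .$$

The effort and the payoff of a classical harvest are

$$\xi(dt,x)=Y^{-1}\diamond\mu(dt,x),\qquad J(Y)=E\Big[\int_D\int_{[0,T)}\pi(Y)\diamond\mu(dt,x)\,dx+\int_DG(Y(T))\Big].$$

For a rate these are $v\,dt$ and $J(v)$.

**Theorem 2.2 (Existence)** *Assume (A1)–(A4).*

*(a) Suppose that $b=\alpha(t,x)y$, that $H=h(t,x)y-c(t,x)$, and that $G$ is convex in $y$. Then every basis carries an optimal harvest. Among the optimal harvests there is a greatest and a least.*

*(b) In general, some basis with the representation property carries an optimal harvest, and its value $V$ is maximal among all bases.*

**Theorem 2.3 (Regularity and the coupled system)** *Assume (A1)–(A4), on a basis with the representation property. Every classical harvest satisfies $J(Y)\le V$. A harvest is optimal if and only if it is classical and $J(Y)=V$.*

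*For an optimal harvest the expected total effort is finite. Moreover, there are adapted fields $p,q$ with $0\le p\le C$,*

$$p\in L^2(\Omega\times(0,T);H_0^1),\qquad q\in L^2(\Omega\times Q),\qquad p\in L^2_{loc}((0,T);H^2_{loc})\ \text{ a.s.},$$

*such that for almost every $(\omega,x)$*

$$dp=-[\tfrac12\Delta p+b_y(Y)p+\beta\cdot q]dt-\pi_y(Y)\diamond\mu(dt,x)+q\cdot dB\quad\text{on }(0,T), \tag{2.3}$$

$$p\ge\pi(Y),\qquad (p-\pi(Y))\,\mu(dt,x)=0\quad\text{on }[0,T). \tag{2.4}$$

*Weakly in $L^2(D)$, $p(t)$ tends to $p(0)$ as $t\downarrow0$ and to $G_y(Y(T))$ as $t\uparrow T$.*

### 2.1 Application to the linear model

In (1.1)–(1.2), take $\lambda_0\xi$ as the effort, so that $H=(h_0y-c)/\lambda_0$. If $\lambda_0\ge1$, then $G=h_0(T)y$ satisfies (A4).

If $\lambda_0<1$, a last pulse at time $T$ may be profitable, and we allow it. Optimising this pulse pointwise replaces $G$ by $\int_0^y\max\{h_0(T,x),\pi(T,x,s)\}\,ds$. This function is convex and satisfies (A4). The two theorems now give the following.

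**Corollary 2.4** *Let $\lambda_0>0$, and let $h_0,c$ be positive and $C^2$ on $[0,T]\times\bar D$. With pulses understood as above, problem (1.1)–(1.2) has an optimal control $\xi(t,x)$ adapted to the filtration of $B$. In that filtration the system (2.2)–(2.4) has a solution.*

On the contact set $p=\pi(Y)$ we have $Y\pi_y=H_y-p$. Between pulses, the singular term of (2.3) is therefore $(\lambda_0p-h_0)\xi(dt,x)$. Thus (2.3)–(2.4) is the system (2.47)–(2.49) of [ØSZ].

## 3 Existence of optimal harvests

Let $\mathcal K\subset C([0,T])\times L^2(Q)$ be the set of pairs $(B,u)$ satisfying the pathwise requirements for a harvest. Constants $C$ are deterministic.

**Lemma 3.1**

*(i) On $\mathcal K$ we have $u\le C$ and $\int_Q|\nabla u|^2+\int M^{-1}d\mu\le C$.*

*(ii) For nonnegative $v,v'\in L^2(Q)$, the difference $w=u^v-u^{v'}$ satisfies*
$$\sup_t\int_Dw^2+\int_Q|\nabla w|^2\le C\int_Q|v-v'|.$$

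*(iii) For every harvest there are rates $v_j$ such that almost surely $u^{v_j}\to u$ in $L^2(0,T;H^1_0)$ and $u^{v_j}(T)\to u(T)$ in $L^2(D)$.*

*(iv) $\mathcal K$ is closed, and its part above any compact set of paths $B$ is compact.*

Proof. Since $\tilde b(0)=0$ and $\tilde b_u\le C$, comparison gives $u\le C$. For rates, the remaining bounds in (i) are the energy inequality and the mass balance. The energy inequality for $w$ gives (ii).

For (iii) we use the usual penalisation of a subsolution (cf. [MP]). Solve

$$\partial_tu_j=\tfrac12\Delta u_j+\tilde b(u_j)-j(u_j-u),\qquad u_j(0)=y_0 .$$

As $u$ is a subsolution, $u_j\ge u$. So $u_j$ is the state of the rate $j(1-u/u_j)\in[0,j]$. Moreover

$$u_j(t)=e^{-jt}P_ty_0+\int_0^te^{-js}P_s\,[ju+\tilde b(u_j)](t-s)\,ds .$$

The term containing $ju$ is an approximate identity applied to $u$, and the other terms tend to zero in both norms. This proves (iii), and (i) follows in general by passing to the limit.

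By (i), above a compact set of paths, $u$ is bounded in $L^2(0,T;H_0^1)$ and has uniformly bounded variation in a negative Sobolev space. The Aubin–Lions–Simon lemma [S] gives precompactness in $L^2(Q)$. Limits again satisfy (2.1), which proves (iv). □

**Lemma 3.2** *There is a functional $I(Y)$ on harvests with the following properties. It is an affine, weakly upper semicontinuous function of the law of $(B,u)$. It is continuous along the approximations of Lemma 3.1(iii). For classical harvests,*

$$I(Y)=E\Big[\int_D\int_{[0,T)}\pi^+(Y)\diamond\mu(dt,x)\,dx+\int_DG(Y(T))\Big]\ge J(Y). \tag{3.1}$$

Proof. Choose smooth nondecreasing $\psi_l\ge0$ with $s^+-1/l\le\psi_l(s)\le s^+$. Put $\pi_l=\psi_l(\pi)$, which vanishes for $y\le y_*$, and put $\Pi_l=\int_0^y\pi_l$. For any harvest define

$$\begin{aligned}I_l(Y)=E\Big[&\int_D\Pi_l(0,y_0)+\int_D\big(G-\Pi_l(T,\cdot)\big)(Y(T))\\&+\int_Q\Big(\partial_t\Pi_l+\pi_lb+\tfrac12|\beta|^2Y^2\partial_y\pi_l-\tfrac12\nabla_x\pi_l\cdot\nabla Y-\tfrac12\partial_y\pi_l\,|\nabla Y|^2\Big)\Big].\end{aligned}$$

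The quantity in brackets is bounded by a polynomial in $\sup_tM_t$. Hence $I_l$ is continuous along the approximations of Lemma 3.1(iii).

For a classical harvest, apply Itô's formula to $\Pi_l(Y(\cdot,x))$ on compact subintervals of $(0,T)$, and integrate against cutoffs increasing to $1_D$. The cutoff error vanishes by Hardy's inequality, since $\pi_l(Y)\in H^1_0$. Let the interval increase to $(0,T)$ and add the jump at $0$. We find that $I_l$ is the expectation in (3.1) with $\pi_l$ in place of $\pi^+$.

Lemma 3.1(i) now gives $|I_l-I_{l'}|\le C/\min(l,l')$ for rates, and hence for all harvests. So $I_l$ converges uniformly to a functional $I$ satisfying (3.1).

It remains to show that the bracket is upper semicontinuous on $\mathcal K$. Let $(B_k,u_k)\to(B,u)$. The gradients converge weakly and $\partial_y\pi_l\ge0$, which takes care of the integral over $Q$. For the terminal term, note that

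$$u_k(T)\le\frac1h\int_0^hP_su_k(T-s)\,ds+Ch .$$

Letting $k\to\infty$ and then $h\to0$ gives $(u_k(T)-u(T))^+\to0$ in $L^2(D)$. This suffices, because $G-\Pi_l(T,\cdot)$ is Lipschitz and nondecreasing by (A4). □

**Lemma 3.3** *Every harvest satisfies $I(Y)\le V$, with equality if and only if it is optimal. In that case there is a maximising sequence of rates such that, for all $D'\Subset D$,*

$$E\Big[\int_Q|u^{v_j}-u|^2+\int_0^T\!\!\int_{D'}|\nabla(u^{v_j}-u)|^2+\int_D|u^{v_j}(T)-u(T)|^2\Big]\to0. \tag{3.2}$$

Proof. Given a rate $v$, put $v'=v1_{\{H(Y^v)>0\}}$ and $w=u^{v'}-u^v\ge0$. By (A2) and (A4),

$$V\ge J(v')\ge I(Y^v)+c_0E\Big[\int_Q\phi Mwv'+\int_D\phi M_Tw(T)\Big]. \tag{3.3}$$

So $I\le V$ for rates, and hence for all harvests. For an optimal harvest, $I(Y)\ge V$ by upper semicontinuity.

Conversely, let $I(Y)=V$, and let $v$ run through the rates of Lemma 3.1(iii). Then $J(v')\to V$, and the last expectation in (3.3) tends to zero. We have

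$$\partial_tw=\tfrac12\Delta w+\gamma w-v'w+(v-v')u^v,\qquad w(0)=0,$$

where $-\Lambda\le\gamma\le C$ for a fixed finite random variable $\Lambda$. Testing with $\phi$ gives

$$\sup_t\int_D\phi w+\int_Q\phi(v-v')u^v\le Ce^{\Lambda T}\Big(\int_D\phi w(T)+\int_Q\phi wv'\Big),$$

and the right side tends to zero in probability. The local energy inequality then gives $\int_0^T\int_{D'}|\nabla w|^2\to0$ in probability. By Lemma 3.1(i) and bounded convergence, the rates $v'$ satisfy (3.2). □

The next lemma takes the place of concavity.

**Lemma 3.4 (Exchange)** *In the setting of Theorem 2.2(a), let $v_1,v_2$ be rates with states $u_1,u_2$, and let $0<\epsilon<\frac12$. There are rates $v^\pm$ such that*

$$(1+\epsilon)u^{v^+}\ge u_1\vee u_2,\qquad(1-\epsilon)u^{v^-}\le u_1\wedge u_2,$$

$$J(v^+)+J(v^-)\ge J(v_1)+J(v_2)-C\epsilon,$$

*where $C$ does not depend on $v_1,v_2$.*

Proof. Write $u_{1,2}=\bar u\pm\tilde u$ and $v_{1,2}=\bar v\pm\tilde v$, and put $L=\partial_t-\frac12\Delta-\alpha+\bar v$. Then $\bar u>0$ in $Q$, and

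$$L\bar u=-\tilde v\tilde u,\qquad L\tilde u=-\tilde v\bar u .$$

Let $w$ solve the Dirichlet problem

$$Lw=-\frac{\tilde v\tilde u\bar u}{\max(w,\epsilon\bar u)},\qquad w(0)=\epsilon y_0 .$$

The right side is uniformly Lipschitz in $w$, because $|\tilde u|\le\bar u$. So $w$ is unique and adapted, and comparison holds.

The function $\bar u$ is a supersolution. The function $w_0=(\epsilon^2\bar u^2+(1-\epsilon^2)\tilde u^2)^{1/2}$ is convex and homogeneous of degree one in $(\bar u,\tilde u)$. Therefore

$$Lw_0\le\frac{\epsilon^2\bar uL\bar u+(1-\epsilon^2)\tilde uL\tilde u}{w_0}=-\frac{\tilde v\tilde u\bar u}{w_0},$$

so $w_0$ is a subsolution. It follows that $\max(|\tilde u|,\epsilon\bar u)\le w_0\le w\le\bar u$.

Put $v^\pm=\bar v\pm\tilde v\tilde u/w\ge0$ and $u^\pm=\bar u\pm w$. Substitution shows that $u^\pm$ solves the state equation with rate $v^\pm$ and initial value $(1\pm\epsilon)y_0$. By linearity $u^\pm=(1\pm\epsilon)u^{v^\pm}$, which gives the first two inequalities. Furthermore

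$$v^++v^-=v_1+v_2,\qquad v^+u^++v^-u^-=v_1u_1+v_2u_2 .$$

Thus the total cost and the total running revenue are unchanged. The total terminal reward does not decrease, since $G$ is convex and $w\ge|\tilde u|$. Finally, replacing $u^\pm$ by $u^{v^\pm}$ changes the rewards by at most $C\epsilon$, by Lemma 3.1(i). □

**Proof of Theorem 2.2.** (a) Put

$$\ell=\lim_{\eta\downarrow0}\ \sup\Big\{E\int_Qu^v:\ J(v)\ge V-\eta\Big\},$$

and choose a maximising sequence $v_k$ whose states satisfy $E\int_Qu_k\to\ell$. Apply Lemma 3.4 to $v_k,v_l$, with $k,l\to\infty$ and $\epsilon\to0$. Since $J(v^-)\le V$, we get $J(v^+)\to V$. Hence $\limsup E\int_Qu_k\vee u_l\le\ell$, and

$$E\int_Q|u_k-u_l|=E\int_Q\big(2(u_k\vee u_l)-u_k-u_l\big)\to0 .$$

The states are uniformly bounded, so they converge in $L^2(\Omega\times Q)$. By Lemma 3.1(iv), the limit $u^*$ defines an optimal harvest.

If $Mu$ is any optimal harvest, pair its maximising sequence with $v_k$ in the same way. This gives $E\int_Qu\vee u^*\le\ell=E\int_Qu^*$, so $u\le u^*$. The least optimal harvest is obtained symmetrically, using $v^-$.

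(b) Give $\mathcal K$ the filtration generated by $B_s$, $s\le t$, and $u1_{(0,t)}$. Let $\mathcal P$ be the set of laws on $\mathcal K$ under which $B$ is a Brownian motion in this filtration. It contains the law of every harvest on every basis.

The set $\mathcal P$ is convex, and it is tight by Lemma 3.1(iv). It is closed, because independence of increments from the past can be tested with bounded continuous functions. By Lemma 3.2 and Bauer's maximum principle, $I$ attains its maximum over $\mathcal P$ at an extreme point $\mathbb P$.

We use the Jacod–Yor theorem [JY]: if a probability is extreme among those under which a given continuous adapted process is a local martingale, then that process has the representation property. Suppose that $\mathbb P=\frac12(\mathbb P_1+\mathbb P_2)$ and that $B$ is a local martingale under each $\mathbb P_i$. Since $\mathbb P_i\ll\mathbb P$, the quadratic variation is unchanged, so $\mathbb P_i\in\mathcal P$ by Lévy's theorem. Hence $\mathbb P_i=\mathbb P$.

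Thus the usual augmentation under $\mathbb P$ has the representation property. For the canonical harvest, $I(Y)$ is at least the value of every basis. It is therefore optimal by Lemma 3.3. □

## 4 An approximate maximum principle

In Sections 4–6 the basis has the representation property and $Y$ is an optimal harvest. Fields are extended by zero outside $D$. We write $\langle f\rangle=E\int_0^T\int_{\mathbb R^d}f$ and $\|f\|_k=\langle|f|^k\rangle^{1/k}$.

**Lemma 4.1** *There are positive numbers $\varepsilon_j,\eta_j\to0$ and progressively measurable fields $0\le v_j\le C_j(1+M)$ which satisfy (3.2) and $\varepsilon_j\|v_j\|_2^2\to0$. With $Y_j=Y^{v_j}$, the Dirichlet problem*

$$\begin{aligned}dp_j&=-[\tfrac12\Delta p_j+b_y(Y_j)p_j+\beta\cdot q_j+(H_y(Y_j)-p_j)v_j]dt+q_j\cdot dB,\\p_j(T)&=G_y(Y_j(T))\end{aligned} \tag{4.1}$$

*has a variational solution such that, almost everywhere,*

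$$H(Y_j)-Y_jp_j-\varepsilon_jv_j\ \begin{cases}\le\eta_j&\text{in }Q,\\ \ge-\eta_j&\text{on }\{v_j>0\}.\end{cases} \tag{4.2}$$

*Moreover $Y_j>y_*$ on $\{v_j>0\}$, and*

$$0\le p_j\le C,\qquad\|v_j\|_1+\|\nabla p_j\|_2+\|q_j\|_2\le C. \tag{4.3}$$

Proof. On the nonnegative progressive fields in $L^1(\Omega\times Q)$, put $J_\varepsilon(v)=J(v)-\frac\varepsilon2\|v\|_2^2$, with value $-\infty$ outside $L^2$. By Lemma 3.1(ii), $J$ is continuous along $L^1$-convergent sequences that are bounded in $L^2$. Hence $J\le V$ on $L^2$, and $J_\varepsilon$ is upper semicontinuous.

Let $v_j^0$ be the sequence of Lemma 3.3. Choose $\varepsilon_j,\eta_j\to0$ with $J_{\varepsilon_j}(v_j^0)\ge V-\eta_j^2$. Ekeland's principle [E] gives $v_j$ with

$$\|v_j-v_j^0\|_1\le\eta_j,\qquad J_{\varepsilon_j}(v_j)\ge V-\eta_j^2,$$

which maximises $J_{\varepsilon_j}-\eta_j\|\cdot-v_j\|_1$. Then (3.2) holds by Lemma 3.1(ii), and $\varepsilon_j\|v_j\|_2^2\le2\eta_j^2$.

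Drop the index $j$. Solve pathwise the Dirichlet problem

$$-\partial_tR=\tfrac12\Delta R+(b_y-v)R+MH_yv,\qquad R(T)=M_TG_y .$$

Comparison gives $0\le R(t)\le C\sup_{s\ge t}M_s$, whatever the size of $v$. Hence $p(t)=M_t^{-1}E[R(t)|\mathcal F_t]$ satisfies $0\le p\le C$.

Let $g$ be bounded and progressive, with $v+sg\ge0$ for small $s>0$. Comparison gives $|u^{v+sg}-u^v|\le Cs$. Testing the equation for this difference with $R$, and using dominated convergence, we obtain

$$J(v+sg)-J(v)=s\langle(H-uR)g\rangle+o(s)=s\langle(H-Yp)g\rangle+o(s).$$

Take $g=1_A$ for progressive sets $A$, and $g=-1_A$ for progressive $A\subset\{v>1/l\}$. This yields (4.2).

On $\{v>0\}$ we get $H\ge\varepsilon v-\eta$. After discarding finitely many $j$, it follows that $Y>y_*$ there and that $v\le C(1+M)/\varepsilon$. Lemma 3.1(i) gives $\|v\|_1\le\|vY\|_1/y_*\le C$.

Taking conditional expectations in Duhamel's formula for $R$ shows that $Mp$ is the mild solution of a backward heat equation with square integrable data. By the representation property it is the variational solution of the corresponding backward SPDE (cf. [HP]). Dividing by $M$ gives (4.1).

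Finally, apply Itô's formula to $\int_Dp^2$, with localisation. Since $b_y\le C$ and $p$ is bounded, we get $\|\nabla p\|_2^2+\|q\|_2^2\le C(1+\|v\|_1)$. □

We now replace the density by the price. Choose a smooth $\vartheta:[0,\infty)\to(0,\infty)$ with $\vartheta'>0$ and $\vartheta(y)=y$ for $y\ge y_*$. Put $\tilde\pi(y)=\pi(\vartheta(y))$. This function is bounded and $C^2$, it is negative for $y\le y_*$, and $\tilde\pi_y>0$ for all $y\ge0$.

Until the end of Section 5 we omit the index $j$. Put

$$n=\tilde\pi(Y),\qquad m=p-n,\qquad\kappa=Y\tilde\pi_yv,\qquad\sigma=Y\tilde\pi_y\beta,$$

$$a=\tilde\pi_t+\tilde\pi_yb+\tfrac12|\beta|^2Y^2\tilde\pi_{yy}-\tfrac12\Delta_x\tilde\pi-\nabla_x\tilde\pi_y\cdot\nabla Y-\tfrac12\tilde\pi_{yy}|\nabla Y|^2 .$$

Itô's formula and the identity $H_y=\pi+y\pi_y$ give

$$\begin{aligned}dn&=[\tfrac12\Delta n+a-\kappa]dt+\sigma\cdot dB,\\dp&=[-\tfrac12\Delta p-b_yp-\beta\cdot q-\kappa+mv]dt+q\cdot dB.\end{aligned} \tag{4.4}$$

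The same term $-\kappa$ occurs in both equations. With $e=C(\varepsilon v+\eta)$, Lemma 4.1 gives

$$m\ge-e,\qquad|m|\le e\ \text{ on }\{v>0\},\qquad0\le\kappa\le Cv, \tag{4.5}$$

$$\sup_z\langle v\,e(\cdot+z)\rangle\le C(\varepsilon\|v\|_2^2+\eta\|v\|_1)\to0\qquad(j\to\infty). \tag{4.6}$$

## 5 Regularity estimates

A *cutoff* is a field $\theta=\zeta(t,x)\chi(B_t)$, where $\zeta\in C_c^\infty(Q)$ and $\chi\in C_c^\infty$ take values in $[0,1]$. Recall that $|\nabla\zeta|^2\le C\zeta$ and $|\nabla\chi|^2\le C\chi$. Where $\chi(B_t)>0$, the density $Y$ is bounded, so $\tilde\pi_y$ is bounded away from zero. Constants may now depend on the cutoffs, but not on $j$. We write

$$\delta_zf=f(\cdot+z)-f,\qquad\delta^2_zf=\delta_zf+\delta_{-z}f .$$

By (4.4), the bounded fields $\hat n=\theta n$ and $\hat p=\theta p$ satisfy

$$\begin{aligned}d\hat n&=[\tfrac12\Delta\hat n+\hat a-\theta\kappa]dt+\hat\sigma\cdot dB,\\d\hat p&=[-\tfrac12\Delta\hat p-\hat f-\theta\kappa+\theta mv]dt+\hat q\cdot dB.\end{aligned}$$

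If $d\theta=\theta_0dt+\theta_1\cdot dB$, the coefficients are

$$\begin{aligned}\hat\sigma&=\theta\sigma+n\theta_1,&\hat a&=\theta a+\theta_0n+\theta_1\cdot\sigma-\nabla\theta\cdot\nabla n-\tfrac12n\Delta\theta,\\\hat q&=\theta q+p\theta_1,&\hat f&=\theta b_yp+(\theta\beta-\theta_1)\cdot q-\theta_0p-\nabla\theta\cdot\nabla p-\tfrac12p\Delta\theta .\end{aligned}$$

Lemmas 3.1 and 4.1 give

$$\langle\theta|\nabla n|^2+\theta|\nabla p|^2\rangle+\|\hat f\|_2+\|\nabla\hat\sigma\|_2\le C. \tag{5.1}$$

Put $\Gamma=\beta-(\nabla\chi/\chi)(B_t)$ where $\chi(B_t)>0$, and $\Gamma=0$ elsewhere. This process does not depend on $x$, and $\chi|\Gamma|^2\le C$. The formulas above give

$$|\hat a|\le C(1+\theta|\nabla n|^2),\qquad|\hat f-\Gamma\cdot\hat q|\le C(1+\theta|\nabla p|^2),\qquad|\Gamma|^2|\delta_z\hat p|\le C. \tag{5.2}$$

On the relevant range $\sigma$ is a Lipschitz function of $(x,n)$, so $|\delta_z(\theta\sigma)|\le C(|\delta_z\hat n|+|z|\wedge1)$. Also $n\theta_1=\hat n\nabla\chi/\chi$ and $|\delta_z\hat n|\le C\chi$. Therefore

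$$|\delta_z\hat\sigma|^2\le C(|\delta_z\hat n|+|z|\wedge1). \tag{5.3}$$

The first lemma removes the control from the estimates.

**Lemma 5.1** *Let $F\in C^2(\mathbb R)$ be convex with $F(0)=0$. Put $\Phi=\delta_z\hat n$ and $X=\delta_z\hat p$. Then*

$$\begin{aligned}&\big\langle F''(\Phi)|\nabla\Phi|^2+F''(X)(|\nabla X|^2+|\delta_z\hat q|^2)\big\rangle\\&\qquad\le\big\langle2F'(\Phi)\delta_z\hat a+2F'(X)\delta_z\hat f+F''(\Phi)|\delta_z\hat\sigma|^2\big\rangle+o(1),\end{aligned}$$

*where $o(1)\to0$ as $j\to\infty$, uniformly in $z$.*

Proof. Apply Itô's formula to $\int[F(X)-F(\Phi)]dx$, which vanishes at $t=0$ and $t=T$. This is justified by mollifying in $x$. The stochastic integrals are martingales, since $X$ and $\Phi$ are bounded. After integration by parts we obtain the stated terms and two others.

The first involves $\delta_z(\theta mv)$, and is $o(1)$ by (4.5) and (4.6). The second stands on the left side, and is twice the integral of

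$$-(F'(X)-F'(\Phi))\,\delta_z(\theta\kappa)=-\gamma\,\delta_z(\theta m)\,\delta_z(\theta\kappa),\qquad0\le\gamma\le C.$$

Expand the product. In the terms with both factors at the same point, use $m\le e$ on $\{\kappa>0\}$. In the other two, use $m\ge-e$. The expression is then at least

$$-C\,(e(x)+e(x+z))\,(v(x)+v(x+z)),$$

and (4.6) completes the proof. □

The choice $F(s)=s^2$ does not close at once, because $\hat a$ is quadratic in $\nabla n$. We first use a high power to show that large increments are rare. Let $\operatorname{av}_r$ denote the average over $|z|\le r$. We write $A_j(r)\lesssim g(r)$ if $\limsup_jA_j(r)\le Cg(r)$ for all $r\in(0,1]$.

**Lemma 5.2** *For every cutoff there is an even integer $k\ge12$ such that*

$$\sup_{|z|\le r}\langle|\delta_z\hat n|^k\rangle\lesssim r^6,\qquad\operatorname{av}_r\langle|\delta_z\hat n|^{k-2}|\nabla\hat n|^2\rangle\lesssim r^4 .$$

Proof. Let $F(s)=s^k$, with $k\ge12$ even. Put

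$$W(z)=(|z|^2+r^2)^{-(d+4)/2},\qquad[f]=\int\langle f\rangle W\,dz .$$

With sums over $U\in\{\hat n,\hat p\}$, define the finite quantities

$$\mathcal D=\sum\big[F''(\delta_zU)|\nabla\delta_zU|^2\big],\quad\mathcal G=\sum\big[F''(\delta_zU)|\nabla U|^2\big],\quad\mathcal S=\sum\Big[\frac{F(\delta_zU)}{|z|^2+r^2}\Big].$$

The substitution $(x,z)\mapsto(x+z,-z)$ interchanges the two points and preserves $W$ and $|\delta_zU|$. We use this symmetry freely. Constants without the subscript $k$ are independent of $k$, and all are independent of $r$.

*Step 1: $\mathcal G+\mathcal S\le C\mathcal D$.* We have

$$\nabla_x\cdot\nabla_yF(U(y)-U(x))=-F''(U(y)-U(x))\,\nabla U(x)\cdot\nabla U(y).$$

Two integrations by parts give

$$\iint F''(\delta_zU)\,\nabla U(x)\cdot\nabla U(x+z)\,W\,dxdz=\iint F(\delta_zU)\,\Delta W\,dxdz .$$

Since $|\Delta W|\le CW/(|z|^2+r^2)$, expanding the square in $\mathcal D$ gives $2\mathcal G\le\mathcal D+C\mathcal S$.

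Next put $\Psi(s)=|s|^{k/2}\operatorname{sgn}s$. For real $s,s'$,

$$s^k\le(2/3)^k(s+s')^k+4|\Psi(s)-\Psi(s')|^2 .$$

Indeed, for $s>0$ the first term suffices if $s'\ge s/2$, and the second suffices otherwise. Take $s=\delta_zU(x)$ and $s'=\delta_zU(x+z)$, and note that $\Psi'^2\le\frac12F''$. We obtain

$$\langle F(\delta_zU)\rangle\le(2/3)^k\langle F(\delta_{2z}U)\rangle+2|z|^2\langle F''(\delta_zU)|\nabla\delta_zU|^2\rangle .$$

Integration against $W/(|z|^2+r^2)$ gives $\mathcal S\le2^6(2/3)^k\mathcal S+2\mathcal D$. As $k\ge12$, it follows that $\mathcal S\le4\mathcal D$. This completes Step 1.

*Step 2: absorption.* Integrate Lemma 5.1 against $W$. Let $U=\theta w$ with $w=n$ or $w=p$. Then

$$|\delta_zU(x)|\le C(\theta(x)+|z|\wedge1),\qquad\theta|\nabla w|^2\le2|\nabla U|^2/\theta+C\quad\text{where }\theta>0 .$$

Treat the cases $\theta(x)\ge|z|\wedge1$ and $\theta(x)<|z|\wedge1$ separately, using $|F'(s)|=|s|F''(s)/(k-1)$ in the first. This gives

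$$|F'(\delta_zU)|\,\theta|\nabla w|^2\le\frac CkF''(\delta_zU)|\nabla U|^2+C_k|\delta_zU|^{k-1}+C_k(|z|\wedge1)^{k-1}\theta|\nabla w|^2 .$$

By (5.2), this estimates the contributions of $\hat a$ and $\hat f-\Gamma\cdot\hat q$. For the remaining terms, (5.2) and (5.3) give

$$2|F'(X)||\Gamma||\delta_z\hat q|\le F''(X)|\delta_z\hat q|^2+C_k|X|^{k-1},$$

$$F''(\Phi)|\delta_z\hat\sigma|^2\le C_k\big(|\Phi|^{k-1}+(|z|\wedge1)^{k-1}\big).$$

For each $z$, all integrands vanish outside a set of $x$ of measure at most $2|D|$. Also $\int(|z|\wedge1)^{k-1}W\,dz\le C$. Using (5.1), we arrive at

$$\mathcal D\le\frac Ck\mathcal G+C_k\sum\big[|\delta_zU|^{k-1}\big]+C_k+o(1).$$

In the middle term, the region $|z|>1$ contributes at most $C_k$. For $|z|\le1$, Young's inequality gives

$$C_k|\delta_zU|^{k-1}\le\frac1k\,\frac{F(\delta_zU)}{|z|^2+r^2}+C_k'(|z|^2+r^2)^{k-1}.$$

Hence $\mathcal D\le\frac Ck(\mathcal G+\mathcal S)+C_k+o(1)$. For $k$ large, Step 1 yields $\mathcal G+\mathcal S\lesssim1$.

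Restricting to $|z|\le r$ gives both estimates in averaged form. To obtain the supremum, average the inequality

$$\|\delta_zU\|_k\le\|\delta_yU\|_k+\|\delta_{z-y}U\|_k \tag{5.4}$$

over $|y-z/2|\le r/2$. □

**Proposition 5.3** *For every cutoff,*

$$\sup_{|z|\le r}\big(\|\nabla\delta_z\hat n\|_2+\|\nabla\delta_z\hat p\|_2\big)\lesssim r .$$

Proof. Use Lemma 5.1 with $F(s)=s^2$, and move $\delta_z$ from $\hat a$ and $\hat f$ to the other factor. Since $\|\delta_z^2U\|_2\le|z|\|\nabla\delta_zU\|_2$, the bounds (5.1), (5.2) and Young's inequality give

$$\|\nabla\delta_z\hat n\|_2^2+\|\nabla\delta_z\hat p\|_2^2\le C|z|^2+C\big\langle|\delta_z^2\hat n|\,\theta|\nabla n|^2\big\rangle+o(1). \tag{5.5}$$

Write $\theta\prec\theta'$ if $\zeta'$ and $\chi'$ equal $1$ near the supports of $\zeta$ and $\chi$. Fix a cutoff $\theta^*$, put $n^*=\theta^*n$, take $k$ from Lemma 5.2 for $\theta^*$, and set $\tau=1/k$. Define the exceptional set

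$$A_z=\{|\delta_zn^*|\vee|\delta_{-z}n^*|>r^\tau\}.$$

By Lemma 5.2 and Chebyshev's inequality,

$$\sup_{|z|\le r}\langle1_{A_z}\rangle\lesssim r^5,\qquad\operatorname{av}_r\langle1_{A_z}|\nabla n^*|^2\rangle\lesssim r^3. \tag{5.6}$$

If $\theta\prec\theta^*$, then $\theta n=\theta n^*$. Hence $|\delta^2_z(\theta n)|\le Cr^\tau$ outside $A_z$, for $|z|\le r$.

For $s\in[0,1]$, consider the statement

$$(\mathrm R_s)\qquad\sup_{|z|\le r}\big(\|\nabla\delta_z(\theta n)\|_2+\|\nabla\delta_z(\theta p)\|_2\big)\lesssim r^s\quad\text{for all }\theta\prec\theta^* .$$

By (5.1), $(\mathrm R_0)$ holds. We show that $(\mathrm R_s)$ implies $(\mathrm R_{\min(1,s+\tau/2)})$. Finitely many steps then prove the proposition.

Take $\theta\prec\theta'\prec\theta^*$. Put $n'=\theta'n$ and $\omega(r)=\sup_{|z|\le r}\|\delta_zn'\|_4$. By $(\mathrm R_s)$ and (5.6), uniformly for $|z|\le r$,

$$\|\delta_z^2n'\|_4^4\le Cr^{2\tau}\|\delta_z^2n'\|_2^2+C\langle1_{A_z}\rangle\lesssim r^{2+2s+2\tau}.$$

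Since $\delta_{2z}n'=2\delta_zn'+\delta_z^2n'(\cdot+z)$, we have

$$\omega(r)\le\tfrac12\omega(2r)+\tfrac12\sup_{|z|\le r}\|\delta_z^2n'\|_4 .$$

Iterate this up to scale one, as in Marchaud's inequality. Lowering the exponent to absorb a possible logarithm, we get

$$\omega(r)^4\lesssim r^4+r^{2+2s+\tau}. \tag{5.7}$$

Let $g$ be the mollification of $\nabla n'$ at scale $r$. Then $\|g\|_4\le C\omega(r)/r$, and $\|\nabla n'-g\|_2\lesssim r^s$ by $(\mathrm R_s)$.

Outside $A_z$ use $\theta|\nabla n|^2\le2|g|^2+2|\nabla n'-g|^2$. On $A_z$ use $\theta|\nabla n|^2\le|\nabla n^*|^2$. For $|z|\le r$, the cubic term in (5.5) is then at most

$$Cr\|\nabla\delta_z\hat n\|_2\|g\|_4^2+Cr^\tau\|\nabla n'-g\|_2^2+C\langle1_{A_z}|\nabla n^*|^2\rangle .$$

Absorb the first term by Young's inequality, at the cost of $Cr^{-2}\omega(r)^4$. Average over $z$ and use (5.6) and (5.7):

$$\operatorname{av}_r\big(\|\nabla\delta_z\hat n\|_2^2+\|\nabla\delta_z\hat p\|_2^2\big)\lesssim r^2+r^{2s+\tau}.$$

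Inequality (5.4), applied to the gradients in $L^2$, turns the average into a supremum. □

## 6 The coupled system

**Proof of Theorem 2.3.** For classical harvests, $J\le I\le V$ by Lemmas 3.2 and 3.3. Equality $J(Y)=V$ implies optimality by Lemma 3.3.

Now let $Y$ be optimal. We restore the index $j$, and let $n,a,\sigma$ denote the expressions of Section 4 evaluated at $Y$. By (3.2) and Lemma 3.1(i), on $\Omega\times(0,T)\times D'$ we have

$$n_j\to n,\quad\nabla n_j\to\nabla n,\quad\sigma_j\to\sigma,\quad b_y(Y_j)\to b_y(Y)\ \text{ in }L^2,\qquad a_j\to a\ \text{ in }L^1. \tag{6.1}$$

By (4.3), along a subsequence $p_j\to p$ weakly in $L^2(\Omega\times(0,T);H_0^1)$ and weakly-* in $L^\infty$, and $q_j\to q$ weakly in $L^2$. We have $0\le p\le C$. Also $m=p-n\ge0$ by (4.5).

*Step 1: the harvest is classical.* Proposition 5.3 and weak lower semicontinuity give $\theta n,\theta p\in L^2(\Omega\times(0,T);H^2)$ for every cutoff. Each path of $B$ is bounded. So countably many cutoffs show that almost surely $n,p\in L^2_{loc}((0,T);H^2_{loc})$.

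As $n$ is bounded, the Gagliardo–Nirenberg inequality gives $\nabla n\in L^4_{loc}(Q)$. By (A3), $Y$ is a $C^2$ function of $(t,x,n)$. The chain rule shows that $Y$ is classical.

For almost every $x$, Itô's formula now gives

$$dn=[\tfrac12\Delta n+a]dt-K(dt,x)+\sigma\cdot dB,\qquad K=\tilde\pi_y(Y)\diamond\mu. \tag{6.2}$$

*Step 2: the backward equation.* Subtract the equations in (4.4). The term $\kappa_j$ cancels, and $\|m_jv_j\|_1\to0$. Using (6.1) and the convergence of $Y_j(T)$, we obtain, in distributions on $D$,

$$m(t)=G_y(Y(T))-n(T)+\int_t^T\big[\tfrac12\Delta(p+n)+b_yp+\beta\cdot q+a\big]ds-\int_t^T(q-\sigma)\cdot dB. \tag{6.3}$$

This formula defines a bounded, nonnegative, weakly continuous version of $m$ on $[0,T]$. For each $t$, $m_j(t)\to m(t)$ weakly.

By Step 1 the drift in (6.3) is almost surely in $L^2_{loc}(Q)$. So for almost every $x$, $m(\cdot,x)$ has a version that is a continuous nonnegative Itô process on compact subintervals of $(0,T)$.

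Adding (6.2) shows that $p=m+n$ solves (2.3) with $K$ as its singular term, and that it has the stated limits at $0$ and $T$. By right-continuity, $p\ge0$ at all times.

*Step 3: the contact condition.* Let $0\le\zeta\in C_c^\infty(D)$. Apply the product rule to $mn$ on $[s,t]\subset(0,T)$, integrate against $\zeta$, and integrate by parts in $x$.

We may let $s\downarrow0$ and $t\uparrow T$, since $m$ converges weakly and $n$ strongly at both ends. Adding the atom $K(\{0\},\cdot)=n(0-)-n(0)$, where $n(0-)=\tilde\pi(0,\cdot,y_0)$, we obtain

$$\begin{aligned}E\int_D\int_{[0,T)}\zeta m\,K(dt,x)\,dx={}&E\int_D\zeta\,[m(0)n(0-)-m(T)n(T)]\\&+\tfrac12\big\langle\nabla(\zeta n)\cdot\nabla(p+n)-\nabla(\zeta m)\cdot\nabla n\big\rangle\\&+\big\langle\zeta\,[ma-n(b_yp+\beta\cdot q+a)+\sigma\cdot(q-\sigma)]\big\rangle .\end{aligned} \tag{6.4}$$

By (4.4), the approximations satisfy the same identity, with left side $\langle\zeta m_j\kappa_j\rangle$ and an additional term $\langle\zeta n_jm_jv_j\rangle$ on the right. Both of these tend to zero by (4.5) and (4.6).

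Every other term on the right contains at most one weakly convergent factor. The remaining factors converge strongly, by (6.1) and (3.2). So the right sides converge to the right side of (6.4), which must therefore vanish.

Since $m\ge0$ and $\tilde\pi_y>0$, we conclude that $m\,\mu(dt,x)=0$ on $[0,T)$.

*Step 4: removal of the truncation.* We now have $\tilde\pi(Y)=p\ge0$ $\mu$-almost everywhere, where $Y$ is the value after a possible jump. Hence $Y>y_*$ and $\pi=\tilde\pi\ge0$ wherever harvesting takes place. By (A3), the same holds along the whole of each jump.

It follows that $K=\pi_y(Y)\diamond\mu$, which proves (2.3). Where $Y\le y_*$ we have $\pi(Y)<0\le p$, and elsewhere $p-\pi(Y)=m$. This proves (2.4).

Finally, (3.1) gives $J(Y)=I(Y)=V$. The effort satisfies $\xi\le\mu/y_*$, so its expected total mass is finite by Lemma 3.1(i). □

## 7 Harvesting without a cost of effort

In the linear model, (A3) says that $c>0$. The following example shows that smooth prices alone do not make the optimal catch absolutely continuous in space.

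**Proposition 7.1** *Let $D=(-1,1)$, $\beta=0$, $b(y)=3y-y^2$ and $y_0(x)=\sin(2-2|x|)$. There is a $C^2$ price $h(t,x)$, positive in $D$, with the following properties.*

*For $H=hy$ and $G=h(T)y$, there is exactly one optimal harvest, and its catch gives positive mass to $\{x=0\}$. For $H=hy-c$ with any constant $c>0$, assumptions (A1)–(A4) hold.*

Proof. The stationary field $Y=y_0$ is a harvest, with catch

$$\mu=\big(\tfrac12y_0''+b(y_0)\big)dt=\big(y_0(1-y_0)\,dx+2|\cos2|\,\delta_0(dx)\big)dt,$$

where $\delta_0$ is the Dirac mass at $0$.

Let $\varphi>0$ be the principal Dirichlet eigenfunction in $\frac12\varphi''+(3-2y_0)\varphi=\lambda\varphi$, and put $h=e^{-\lambda t}\varphi$. Then $h\in C^2([0,T]\times\bar D)$ and $h\ge c_0\phi$. This gives the last assertion.

Now let $c=0$. Testing the state equation with $h$ gives, for every rate,

$$J(v)=\int_D\varphi y_0+\int_Qhy_0^2-E\int_Qh\,(Y^v-y_0)^2 .$$

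By Lemma 3.1(iii), which uses only (A1), the stationary field is a limit of states of rates. So the maximising sequences are exactly those whose states converge to $y_0$. □
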